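# Graduality in Unfinished Debates: Well-Defended Arguments and Hilbert's Tenth Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

Cayrol and Lagasquie-Schiex call an argument *well-defended* when a gradual valuation ranks none of its attackers above it, and they ask for a computational study of this notion. We study it in finite debates that can be continued by attacking their unattacked arguments.

For the categoriser of Besnard and Hunter, deciding whether one argument of an acyclic graph can be made well-defended is equivalent to solving polynomial equations. The equations are over the integers if the new arguments are unattacked, over the rationals if they form an acyclic graph, and over the reals if they may form cycles. The first problem is undecidable. So is the second, by the recently announced solution of Hilbert's tenth problem over $\mathbb{Q}$. The third is decidable, because we prove that the values of the categoriser are exactly the algebraic numbers in $(0,1]$.

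For unattacked new arguments, and initial graphs that may contain cycles, undecidability extends to every valuation that applies a continuous semialgebraic function, strictly decreasing from 1 to 0, to the sum of the attackers' values. For the valuation with tuples, it is undecidable whether a given set keeps a well-defended member under all acyclic continuations, even when the initial graph has only one cycle.

## 1. Introduction

In the framework of Dung (1995), a debate is a directed graph of arguments and attacks, and an argument is either accepted or not. Cayrol and Lagasquie-Schiex (2005) made this verdict gradual. They distinguish two ways of computing the value of an argument:

- *local valuations*, in which the value is a function of the values of the direct attackers. The standard example is the categoriser of Besnard and Hunter (2001);
- a *global valuation*, in which the value is a pair of tuples listing the lengths of the defence branches and of the attack branches.

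They call an argument *well-defended* if none of its direct attackers is better than it, and they conclude by asking for a computational study of this notion.

In a finished acyclic debate, one only has to compute the values and compare them. A participant, however, faces a debate whose unanswered arguments may still be attacked. Two questions then arise:

- *enforcement*: can the debate be continued so that a given argument is well-defended?
- *safety*: will some argument of a given set, for instance the set of arguments for a claim, be well-defended however the debate is continued?

Both questions are familiar for Dung's semantics. Enforcement is studied by Baumann and Brewka (2010) and by Wallner, Niskanen, and Järvisalo (2017). Safety is a form of the stability of Mailly and Rossit (2020). In an acyclic debate, a continuation can only make each unanswered argument accepted or rejected, so a finite search settles both questions.

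For gradual valuations, the closest works concern inverse problems on a fixed set of arguments. Oren, Yun, Vesic, and Baptista (2022) look for initial weights that produce a given ranking. Oren and Yun (2023) look for attacks that produce given values, and obtain NP-completeness results. Ganguly, Mendez, and Kampik (2026) introduce safety and liveness notions for dialogues with gradual values. To our knowledge, the decidability of the two questions above has not been determined.

We show that they can be undecidable in both approaches.

- **The categoriser.** Depending on the continuations allowed, enforcement is equivalent to solving polynomial equations over $\mathbb{Z}$, $\mathbb{Q}$ or $\mathbb{R}$ (Theorem 3). Allowing cycles among the new arguments makes the problem decidable. This rests on an exact description of the values of the categoriser (Theorem 1).
- **Other local valuations.** When the new arguments are unattacked, both questions are undecidable for every semialgebraic additive valuation (Theorem 4). The initial graphs used here contain cycles of a restricted form.
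- **The global valuation.** Safety under acyclic continuations is undecidable on graphs with a single cycle (Theorem 5).

Section 2 gives the definitions. Sections 3 and 4 treat the local and the global approach. Section 5 presents decidable cases and compares the two approaches, and Section 6 concludes. The proofs are in Appendix A.

## 2. Gradual valuations and continuations of a debate

An *argumentation system* $\langle\mathcal{A},\mathcal{R}\rangle$ is a finite set of arguments with a binary attack relation. We write $\mathcal{R}^-(A)$ for the set of direct attackers of $A$, and simply call them its attackers. A *leaf* is an argument without attackers.

### 2.1 The two approaches

A local valuation gives a maximal value $V_{\mathrm{Max}}$ to the leaves. It gives the value $g(h(v(B_1),\dots,v(B_n)))$ to an argument with attackers $B_1,\dots,B_n$, where $h$ aggregates the attack and $g$ is non-increasing. We mainly consider the case where $h$ is the sum.

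**Definition 1 (Additive valuation)** *Let $g:[0,\infty)\to(0,1]$ be continuous and strictly decreasing, with $g(0)=1$ and $\lim_{x\to\infty}g(x)=0$. The additive valuation defined by $g$ satisfies*
$$v(A)=g\Big(\sum_{B\in\mathcal{R}^-(A)}v(B)\Big),\tag{1}$$
*and $B\succ A$ means $v(B)>v(A)$. The valuation is semialgebraic if the graph of $g$ is defined by a Boolean combination of polynomial inequalities.*

The categoriser $Cat$ is given by $g(x)=1/(1+x)$. We call $1/Cat(A)$ the *burden* of $A$. There are other semialgebraic examples in the literature:

- $g(x)=1/(1+x^2)$ gives the quadratic energy model of Potyka (2018), without supports and with unit weights;
- $g(x)=(1+x^{1/\alpha})^{-\alpha}$, for rational $\alpha>0$, gives the ranking of the $\alpha$-burden semantics of Amgoud, Ben-Naim, Doder, and Vesic (2016).

For a general $g$, Equation (1) may have several solutions on a cyclic graph. We call a system *tame* if, in each strongly connected component containing a cycle, every argument attacks every argument, itself included.

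**Property 1 (The leaves determine the values)** *Prescribe values in $(0,1]$ for the leaves, and impose (1) on the other arguments. There is exactly one solution with values in $(0,1]$, and it depends continuously on the prescribed values. This holds for $Cat$ on every system, and for every additive valuation on tame systems.*

For $Cat$, existence and uniqueness are due to Pu, Luo, Zhang, and Luo (2014).

For the global approach, we record the branches leading to $A$ in a series $b_A(x)$, whose coefficient of $x^n$ is the number of branches of length $n$. We call a system *nearly acyclic* if it has no cycle, or if its only cycle has length two and is not attacked from outside.

**Definition 2 (Valuation with tuples, Cayrol & Lagasquie-Schiex, 2005)** *In a nearly acyclic system:*

- *a leaf has $b_A=1$;*
- *an argument of the cycle has $b_A=x+x^2+x^3+\cdots$;*
- *any other argument has $b_A=x\sum_{B\in\mathcal{R}^-(A)}b_B$.*

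*Let $v_p(A)$ and $v_i(A)$ be the sorted lists of the even and of the odd lengths, with multiplicities. A leaf is better than every other argument. For non-leaves $A$ and $B$, we have $B\succ A$ iff their pairs of lists differ and one of the following holds:*

- *the pairs of list sizes differ, $|v_p(B)|\ge|v_p(A)|$ and $|v_i(B)|\le|v_i(A)|$;*
- *the pairs of list sizes are equal, $v_p(B)\le_{lex}v_p(A)$ and $v_i(B)\ge_{lex}v_i(A)$.*

*Sizes may be infinite.*

**Definition 3 (Well-defended argument, Cayrol & Lagasquie-Schiex, 2005)** *$A$ is well-defended iff no $B\in\mathcal{R}^-(A)$ satisfies $B\succ A$.*

### 2.2 Continuations

**Definition 4 (Continuation)** *A continuation of a system adds finitely many new arguments and attacks, possibly none. Each new attack goes from a new argument to a new argument or to a leaf of the initial system. We consider three kinds of continuation:*

- *flat: no new argument is attacked;*
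- *acyclic: the new arguments form no cycle;*
- *free: there is no restriction.*

**Definition 5 (Enforceable argument, safe set)** *Fix a valuation and a kind of continuation. A non-leaf $A$ is enforceable iff it is well-defended after some continuation. A set $E$ of non-leaves is safe iff, after every continuation, some member of $E$ is well-defended.*

**Note:** If new attacks could reach every argument, enforcement for $Cat$ would be trivial. It would suffice to attack all the other attackers of $A$ many times.

**Example 1** *Consider $C\to B\to A$ with the categoriser, and let $c$ be the value of $C$ after a continuation. Then $B$ is well-defended iff $c\le(\sqrt5-1)/2$, and $A$ is well-defended iff $c\ge(\sqrt5-1)/2$. So both are enforceable, and $\{A,B\}$ is safe although $\{A\}$ and $\{B\}$ are not. They are well-defended together only if $c$ is irrational, which requires a cycle among the new arguments.*

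### 2.3 Polynomial equations

For a ring $D$, let $\mathrm{H10}(D)$ be the problem of deciding whether a finite system of equations of the forms $a=1$, $a+b=c$ and $ab=c$ has a solution in $D$. Every system of integer polynomial equations can be put in this form. We use the following results.

- **F1** (Davis, Putnam, Robinson and Matiyasevich; see Matiyasevich, 1993). Every recursively enumerable set of positive integers is the set of those $e$ for which $F(e,\bar a)=0$ has a solution $\bar a$ in positive integers, for some integer polynomial $F$. Hence $\mathrm{H10}(\mathbb{Z})$, and its analogue over $\mathbb{N}$, are complete for the recursively enumerable sets.
- **F2** (Tarski, 1951). The first-order theory of the ordered field $\mathbb{R}$ is decidable, and the field $\mathbb{A}$ of real algebraic numbers has the same theory. The problem $\mathrm{H10}(\mathbb{R})$ is complete for the class $\exists\mathbb{R}$, which lies between NP and PSPACE (see Schaefer & Štefankovič, 2017).
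- **F3** (Koenigsmann, 2016). There is an integer polynomial $Q$ such that a rational $a$ is not an integer iff $Q(a,\bar z)=0$ has a rational solution $\bar z$.
- **F4** (OpenAI, 2026; Bhargava & Burungale, 2026). $\mathrm{H10}(\mathbb{Q})$ is undecidable.

F4 comes from recent preprints, and we use it only where we say so.

## 3. Continuations in the local approach

### 3.1 The values of the categoriser

Cayrol and Lagasquie-Schiex (2005) observe that a cycle leads the categoriser to a quadratic equation. In fact, every degree occurs, and algebraicity is the only constraint on a value.

**Theorem 1 (Range of the categoriser)** *A real number is the value under $Cat$ of an argument of some finite system iff it is an algebraic number in $(0,1]$.*

The proof uses a rational cone in a number field, an idea that Lind (1984) used for Perron numbers. Salez (2015) proved a comparable realisation theorem for the eigenvalues of trees.

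We associate the ring $D=\mathbb{Z}$ with flat continuations, $D=\mathbb{Q}$ with acyclic ones and $D=\mathbb{A}$ with free ones. We write $D_{\ge1}=D\cap[1,\infty)$.

**Consequence 1** *For each kind of continuation, the burdens that can be given to a leaf are exactly the elements of $D_{\ge1}$. They can be chosen independently for the different leaves.*

### 3.2 Enforcement with the categoriser

The status of a single argument can express any system of polynomial equations between burdens.

**Theorem 2 (Encoding of equations)** *Given $F_1,\dots,F_s\in\mathbb{Z}[t_1,\dots,t_k]$, one can construct an acyclic system with an argument $A$ and distinguished leaves $L_1,\dots,L_k$, such that the following are equivalent for each kind of continuation and each $t\in D_{\ge1}^k$:*

- *some continuation gives the burdens $t_1,\dots,t_k$ to $L_1,\dots,L_k$ and makes $A$ well-defended for $Cat$;*
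- *$F_1(t)=\dots=F_s(t)=0$.*

*The construction takes polynomial time if the degree, the coefficients and the number of variables occurring in each $F_j$ are bounded.*

**Example 2** *With $F_1=t_1^2-2$, we obtain an acyclic system in which $A$ can be made well-defended, but only by adding a cycle. To give $L_1$ the burden $\sqrt2$, attack it with an argument that is attacked by itself and by one leaf. This argument has the value $\sqrt2-1$.*

**Theorem 3 (Enforcement with the categoriser)** *Consider the problem of deciding whether a given argument of a given acyclic system is enforceable for $Cat$.*

1. *For flat continuations, it is many-one equivalent to $\mathrm{H10}(\mathbb{Z})$, hence undecidable.*
2. *For acyclic continuations, it is polynomial-time equivalent to $\mathrm{H10}(\mathbb{Q})$, hence undecidable by F4.*
3. *For free continuations, it is $\exists\mathbb{R}$-complete, hence decidable. It remains in $\exists\mathbb{R}$ for arbitrary initial systems.*

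The contrast between acyclic and free continuations can also be obtained without F4, by letting an opponent speak first.

**Consequence 2 (Two moves)** *Split the leaves of an acyclic system into two given sets. Ask whether every continuation at the first set can be followed by a continuation at the second set after which a given non-leaf is well-defended for $Cat$. This problem is undecidable if both continuations are acyclic, and decidable if both are free.*

### 3.3 The general additive case

Theorem 2 depends on identities that are specific to $1/(1+x)$. Undecidability for flat continuations does not.

**Theorem 4 (Additive valuations)** *Fix any semialgebraic additive valuation. For flat continuations of tame systems, enforcement and safety are both undecidable. Moreover, the set of safe instances is not recursively enumerable.*

For an arbitrary $g$, we have no exact way of adding or multiplying integers. Instead, we represent the integer $a$ by a leaf with $N+a$ attackers, where $N$ is very large. Taylor expansions then give approximate arithmetic, and the system itself checks that $N$ is large enough for the approximations to be reliable. The checks are linked to well-defendedness by the next lemma.

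**Lemma 1 (Comparison of totals)** *Fix an additive valuation and a tame system containing an argument attacked only by itself. For $j=1,\dots,n$, let $U_j$ and $U'_j$ be sums of values of non-leaves, with repetitions allowed. One can enlarge the system to a tame system with the same leaves, without changing the existing values, so that a new argument $T$ has this property: after any flat continuation, $T$ is well-defended iff $U'_j\le U_j$ for all $j$.*

## 4. Continuations in the global approach (with tuples)

The series $b_A$ depends linearly on the series of the leaves. Here the source of undecidability is the freedom to choose the lengths of the new branches.

Put $y=x^2$ and write $b_B=P_B(y)+xI_B(y)$. Thus $P_B$ describes the defence branches of $B$ and $I_B$ its attack branches. Their numbers are $P_B(1)$ and $I_B(1)$, possibly infinite. The *lowest coefficient* of a non-zero series is its first non-zero coefficient.

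**Lemma 2 (Argument with one attacker)** *Let $T$ lie on no cycle and have a single attacker $B$, which is not a leaf. Then $T$ is not well-defended iff*

- *$P_B(1)>I_B(1)$, or*
- *$P_B(1)=I_B(1)$, and $P_B-I_B$ is zero or has a positive lowest coefficient.*

**Theorem 5 (Safety with tuples)** *For the valuation with tuples, safety under acyclic continuations of nearly acyclic systems is undecidable. More precisely, the set of unsafe instances is complete for the recursively enumerable sets.*

The proof shows that well-defendedness can express linear equations between polynomials with non-negative integer coefficients. The undecidability of such equations is due to Narendran (1996). Our last step, which does arithmetic in the exponents, follows the method as presented by Dong (2024).

**Remark:** The cycle in the construction serves only to keep one leaf unattacked. If one leaf may be declared unattackable, Theorem 5 holds for acyclic systems.

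Gradual valuations are usually studied through lists of principles, such as those of Cayrol and Lagasquie-Schiex (2005) and of Bonzon, Delobelle, Konieczny, and Maudet (2016). Since the theorems of an effective proof system can be enumerated, Theorems 4 and 5 limit what such lists can achieve.

**Consequence 3** *In the setting of Theorem 4 or of Theorem 5, no sound effective proof system derives all the true statements of the form "$E$ is safe in $\langle\mathcal{A},\mathcal{R}\rangle$".*

## 5. Particular cases leading to decidability

**Property 2 (Decidable cases)** *The following problems are decidable.*

1. *Safety under acyclic continuations of tame systems, for an additive valuation whose $g$ is semialgebraic with rational coefficients. For $Cat$, this extends to all systems and to free continuations.*
2. *Enforcement and safety for the valuation with tuples, under flat continuations of nearly acyclic systems.*
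3. *Enforcement and safety for any fixed local valuation with $h=\max$, under flat or acyclic continuations of acyclic systems.*
4. *Enforcement and safety for $h(x_1,\dots,x_n)=\prod_i(1+x_i)-1$ and $g$ as in item 1, under flat continuations of acyclic systems.*

Item 3 covers the valuations with $h=\max$, which Cayrol and Lagasquie-Schiex (2005) single out in their study of compatibility with Dung's semantics. Item 4 shows that the sum in Theorem 4 cannot be replaced by an arbitrary strictly increasing aggregation.

The following table compares the two approaches.

| | flat | acyclic | free |
|---|---|---|---|
| $Cat$, enforcement (acyclic systems) | undecidable | equivalent to $\mathrm{H10}(\mathbb{Q})$ | $\exists\mathbb{R}$-complete |
| $Cat$, safety (all systems) | undecidable | decidable | decidable |
| tuples, safety (nearly acyclic systems) | decidable | undecidable | not considered |

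For safety, the two approaches behave in opposite ways. Long branches make the attainable values of the categoriser dense, which removes the arithmetic. With tuples, the lengths of these branches carry the arithmetic.

## 6. Conclusion

We have studied well-defended arguments in debates that can be continued from their leaves.

- In the local approach, enforcement with the categoriser is Hilbert's tenth problem over a ring determined by the continuations allowed. For flat continuations of tame systems, undecidability holds for every semialgebraic additive valuation.
- In the global approach, safety under acyclic continuations is undecidable on nearly acyclic systems.

A complete procedure for planning a debate must therefore bound the continuations or work in a decidable setting, such as those of Theorem 3(3) and Property 2. We leave open the decidability of enforcement under acyclic continuations for other additive valuations. We also leave open safety with tuples when the initial system is acyclic and every leaf may be attacked.

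## Appendix A. The proofs

We often add a new argument that is attacked by existing ones. This does not change the existing values. A *copy* of a non-leaf $X$ is a new argument with the same attackers as $X$. It has the same value as $X$ after every continuation.

**Proof (of Property 1)** For $Cat$, existence follows from Brouwer's theorem. Let $v$ and $w$ be two solutions, and let $\lambda$ be the largest of all the ratios $v(A)/w(A)$ and $w(A)/v(A)$. If $\lambda>1$, it is attained at a non-leaf $A$, say as $v(A)/w(A)$. Summing over the attackers of $A$, we get
$$\lambda=\frac{1+\sum w(B)}{1+\sum v(B)}\le\frac{1+\lambda\sum v(B)}{1+\sum v(B)}<\lambda,$$
which is impossible.

In a tame system, treat the components in topological order. In a cyclic component, let $w_j$ be the total attack from outside on its $j$-th member. The total value $S$ of the component must satisfy $S=\sum_j g(S+w_j)$. The right-hand side is positive, continuous and decreasing, so there is exactly one such $S$, and it determines the values.

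In both cases, continuity follows from uniqueness and the compactness of $[0,1]^{\mathcal{A}}$. □

**Proof (of Theorem 1)** By F2, the equations of the categoriser have a positive solution in $\mathbb{A}$. By uniqueness, all values are algebraic. The value 1 is that of a leaf. It remains to obtain a given algebraic $t>1$ as a burden.

Let $K=\mathbb{Q}(t)$ and $\beta=t-1$. The real and complex embeddings of $K$ identify $K\otimes_{\mathbb{Q}}\mathbb{R}$ with an algebra $\mathbb{R}\times V$, where $V$ is a product of copies of $\mathbb{R}$ and $\mathbb{C}$. We take the inclusion $K\subset\mathbb{R}$ as the first coordinate. The field $K$ is dense in $\mathbb{R}\times V$. Let $(\beta,\beta')$ be the image of $\beta$.

Choose $M>2$ such that every coordinate of $\beta'/\beta$ has modulus less than $M/2$. Let $Y\subset V$ be the finite set of points whose real coordinates lie in $\{\pm M\}$ and whose complex coordinates lie in $\{\pm M,\pm iM\}$. The convex hull of $Y$ is a product of segments and squares. Its interior contains every point whose coordinates all have modulus less than $M/2$.

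Consider the convex cone generated by the points $(1,y)$ with $y\in Y$. Its interior contains $(\beta,\beta')$. It also contains the inverse of each generator, because the coordinates of $y^{-1}$ have modulus $1/M$. These conditions are preserved by small changes of the generators. By density, there are positive $x_1,\dots,x_n\in K$ such that $\beta$ and all the $1/x_j$ lie in the interior of the cone generated by $x_1,\dots,x_n$.

For a small rational $c>0$, the points $1/x_j-c$ also lie in this cone. Hence
$$\frac1{x_j}=c+\sum_k a_{jk}x_k,\qquad \beta=\sum_k b_kx_k,$$
with $a_{jk},b_k\ge0$. In a $\mathbb{Q}$-basis of $K$, these are linear constraints with rational data, so the $a_{jk}$ and $b_k$ can be chosen rational.

Choose a positive integer $N$ such that $Nc$, all $N^2a_{jk}$ and all $Nb_k$ are integers. With $z_j=x_j/N$, we have
$$\frac1{z_j}=1+(Nc-1)+\sum_k N^2a_{jk}\,z_k,\qquad t=1+\sum_k Nb_k\,z_k.$$

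For each $j$, take $R$ arguments "of type $j$", where $R$ exceeds all these integers. Attack each argument of type $j$ with $Nc-1$ leaves and, for each $k$, with $N^2a_{jk}$ arguments of type $k$. Finally, add an argument $L$ attacked by $Nb_k$ arguments of type $k$, for each $k$.

Giving the value $z_j$ to the arguments of type $j$, and $1/t$ to $L$, solves the equations of the categoriser. By uniqueness, $Cat(L)=1/t$. □

**Proof (of Consequence 1)** A leaf that receives $n$ unattacked attackers has burden $1+n$. Acyclic continuations give rational burdens. The burden $1+m/n$ is obtained with $m$ attackers, each attacked by $n-1$ new leaves. For free continuations, use the preceding construction, in which $L$ attacks nothing and can be identified with the leaf. Disjoint constructions can be attached to different leaves. □

**Proof (of Theorem 2)** We start with leaves $L_0,\dots,L_m$, where $m\ge k$ is fixed in Step 2. Let $t_i$ be the burden of $L_i$ after a continuation, and put
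$$u_i=\frac1{2t_i+1}.$$
Since $(2t+1)(2t'+1)=2(2tt'+t+t')+1$, the set of possible values of $u_i$ is closed under products, for each kind of continuation.

*Step 1: totals.* Call an argument *inner* if it is not a leaf and none of its attackers is a leaf. A *total* is the sum of the values of a non-empty set of inner arguments, seen as a function of the $t_i$.

If $f$ and $f'$ are totals, we can add inner arguments so that $f+f'$ and $1/(1+f)$ are totals. For the first, use copies to make the two sets disjoint. For the second, add an argument attacked by the set that gives $f$. Neither operation creates a leaf.

Add a chain $L_i\to X_i\to Y_i$ for each $i$. Then $Y_i$ is inner, with value $(t_i+1)/(2t_i+1)=(1+u_i)/2$. So $1+u_i$ is a total.

The functions $\eta=3\,Cat(Y_0)$ and $\iota=3/(1+\eta)$ are also totals. The equality
$$\eta=2\iota\tag{2}$$
holds iff $\eta=2$, that is, iff $t_0=1$. In that case $\iota=1$. So, whenever (2) holds, every affine form $c+\sum a_iu_i$ with integers $a_i\ge0$ and $c\ge\max(1,\sum a_i)$ agrees with the total $\sum a_i(1+u_i)+(c-\sum a_i)\iota$.

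*Step 2: equations as equalities between totals.* Substitute $t_i=(1-u_i)/(2u_i)$ in the $F_j$ and clear denominators. This gives equivalent polynomial equations in $u_1,\dots,u_k$. Using new variables for monomials, rewrite them as linear equations and equations $u_c=u_au_b$. With two more new variables, replace each of the latter by
$$u_a^2=u_d,\qquad u_b^2=u_e,\qquad (u_a+u_b)^2=u_d+u_e+2u_c.$$
Each new variable gets its own leaf. It is forced to equal a non-constant monomial in $u_1,\dots,u_k$, and by closure under products this value is attainable.

Assume (2). A linear equation becomes an equality between totals after moving the negative terms to the other side and adding a suitable constant to both sides.

The other equations have the form $\ell^2=\ell'$. Here $\ell$ and $\ell'$ are linear forms with non-negative integer coefficients, whose sums are at most 2 and at most 4 respectively. Since $(5+\ell)(6+\ell)=30+11\ell+\ell^2$, such an equation is equivalent to
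$$\frac1{5+\ell}=\frac1{6+\ell}+\frac1{30+11\ell+\ell'}.$$
(Obtaining squares from reciprocals in this way is classical; see for instance Abrahamsen, Adamaszek, & Miltzow, 2022.) By Step 1, the forms $4+\ell$, $5+\ell$ and $29+11\ell+\ell'$ agree with totals. So this is again an equality between totals.

We now have a list of equalities $f_j=f'_j$ between totals, in which we include (2). Given $t_1,\dots,t_k\in D_{\ge1}$, the other burdens can be chosen in $D_{\ge1}$ to satisfy the list iff $F_1(t)=\dots=F_s(t)=0$.

*Step 3: a single inequality.* Form the totals
$$U'=\sum_j\Big(\frac1{1+2f_j}+\frac1{1+2f'_j}\Big),\qquad U=\sum_j\frac2{1+f_j+f'_j}.$$
By strict convexity of $1/(1+x)$, we always have $U'\ge U$, with equality iff $f_j=f'_j$ for all $j$.

*Step 4: the argument $A$.* Let $\mathcal{X}$ be a set of inner arguments with total
$$U'+\frac1{1+\frac1{1+U}}=U'+1-\frac1{2+U}.$$
Put $N=|\mathcal{X}|+2$, so that $N\ge2+U'$. Add:

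- new leaves $Z_1,\dots,Z_{N-1}$;
- an argument $B$, attacked by $Z_1$ and by a set with total $U$;
- for each $X\in\mathcal{X}$, $N$ *fragments* of $X$, each attacked by $Z_1,\dots,Z_{N-1}$ and by $N$ copies of every attacker of $X$;
- the argument $A$, attacked by $B$ and by all the fragments.

Suppose first that the continuation attacks no $Z_i$. A fragment of $X$ then has $N$ times the burden of $X$. So each fragment has value at most $1/N$, and the fragments have the same total value as $\mathcal{X}$. Therefore
$$Cat(B)=\frac1{2+U},\qquad Cat(A)=\frac1{2+U'}\ge\frac1N.$$
No fragment is better than $A$, so $A$ is well-defended iff $U'\le U$.

Attacking some $Z_i$ leaves $U$ and $U'$ unchanged. It can only increase the values of $B$ and of the fragments, and so decrease the value of $A$. Thus, after any continuation, $A$ can be well-defended only if $U'\le U$. With Steps 2 and 3, this proves the equivalence.

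The system is acyclic. Under the stated bounds, each $F_j$ contributes a bounded number of arguments to Steps 1–3, and Step 4 increases the size polynomially. □

**Proof (of Theorem 3)** Every element of $D$ is a difference of two elements of $D_{\ge1}$. In an instance of $\mathrm{H10}(D)$, replace each unknown by such a difference and apply Theorem 2. This is a polynomial-time reduction to enforcement. By F2, $\mathrm{H10}(\mathbb{A})$ and $\mathrm{H10}(\mathbb{R})$ are the same problem.

For the converse in case 1, the flat continuations can be enumerated and evaluated exactly. So enforcement is recursively enumerable, and F1 applies.

In cases 2 and 3, take an unknown $x_B$ for each argument $B$. Impose $0<x_B\le1$, the equation of the categoriser at every non-leaf, and $x_B\le x_A$ for every attacker $B$ of $A$. By Property 1 and Consequence 1, these constraints have a solution in $D$ iff $A$ is enforceable. In case 2, this uses the fact that rational values at the leaves of an acyclic system give rational values everywhere. Case 3 does not need acyclicity.

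Finally, in $\mathbb{Q}$ and in $\mathbb{A}$, a number is non-negative iff it is a sum of four squares, and non-zero iff it has an inverse. So the constraints can be rewritten as equations in polynomial time. □

**Proof (of Consequence 2)** Let $F(a_1,\dots,a_n)$ be an integer polynomial and let $Q$ be as in F3. Then $F$ has no integer zero iff, for all rationals $a_1,\dots,a_n$, there are rationals $w,\bar z$ with
$$\big(wF(a_1,\dots,a_n)-1\big)\prod_iQ(a_i,\bar z)=0.$$
Indeed, the equation is solvable exactly when $F(a_1,\dots,a_n)\ne0$ or some $a_i$ is not an integer.

Write each variable as a difference of two burdens and apply Theorem 2. Put the leaves representing the $a_i$ in the first set, and all the other leaves in the second. Undecidability follows from F1.

For free continuations, Property 1 and Consequence 1 turn the question into a first-order sentence over $\mathbb{A}$, and F2 applies. □

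**Proof (of Lemma 1)** Let $\Omega$ be the argument attacked only by itself. Its value is the fixed point $\omega\in(0,1)$ of $g$, whatever the continuation. Take enough copies of $\Omega$ for their total value $C$ to be at least $n+1$. Using copies, add arguments $W$ and $W_1,\dots,W_n$ with
$$v(W)=g\Big(C+\sum_iU_i\Big),\qquad v(W_j)=g\Big(C+U'_j+\sum_{i\ne j}U_i\Big).$$

Add arguments $B_1,\dots,B_n$, where $B_j$ is attacked by $W_j$ and by all of $B_1,\dots,B_n$. Add $T$, attacked by $W$ and by all of $B_1,\dots,B_n$. The system is tame and has no new leaf.

With $S=\sum_jv(B_j)\le n$, we have
$$v(T)=g(S+v(W))\ge g(n+1)\ge v(W),\qquad v(B_j)=g(S+v(W_j)).$$
So $T$ is well-defended iff $v(W_j)\ge v(W)$ for all $j$. This holds iff $U'_j\le U_j$ for all $j$. □

**Proof (of Theorem 4)** Fix a recursively enumerable set $\mathcal{S}$ of positive integers that is undecidable. By F1, there is an integer polynomial $F(a_2,\dots,a_m)$, of degree $\Delta\ge1$, such that $e\in\mathcal{S}$ iff $F$ has a zero in positive integers with $a_2=e$.

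A *test* is an inequality $\le$ between two rational linear combinations of values of non-leaves. Given $e$, we construct a tame system and a list of tests such that:

- **(i)** if some flat continuation satisfies all the tests, then $e\in\mathcal{S}$;
- **(ii)** if $e\in\mathcal{S}$, then some flat continuation satisfies all the tests strictly.

This suffices. After clearing denominators and moving terms, each test has the form $U'_j\le U_j$. Lemma 1 gives an argument that is enforceable iff $e\in\mathcal{S}$. Applied separately to each reversed inequality $U_j\le U'_j$, it gives arguments $T_j$ such that $T_j$ is not well-defended iff the $j$-th test holds strictly. The set of the $T_j$ is then safe iff $e\notin\mathcal{S}$.

*Step 1: asymptotics.* A semialgebraic function has a convergent Puiseux expansion at infinity, which can be differentiated term by term. Since $g$ is positive and tends to 0, each derivative of $g$ therefore exists and is non-zero at all sufficiently large points.

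The function $\varepsilon(t)=1-g(g(t))$ is semialgebraic, positive and strictly decreasing, and it tends to 0. So there are $c>0$ and a rational $\gamma>0$ with
$$\varepsilon(t)\sim ct^{-\gamma},\qquad \varepsilon'(t)\sim-c\gamma t^{-\gamma-1},\qquad \varepsilon''(t)=O(t^{-\gamma-2}).$$
Put $\delta_N=\varepsilon(N)-\varepsilon(N+1)$, so that $\delta_N\sim c\gamma N^{-\gamma-1}$. For large $N$, uniformly in the integers $0\le a\le N$, the mean value theorem and Taylor's formula give
$$\frac{\varepsilon(N)-\varepsilon(N+a)}{\delta_N}\ge c'a\qquad\text{and}\qquad\frac{\varepsilon(N)-\varepsilon(N+a)}{\delta_N}=a+O\Big(\frac{a^2}N\Big),\tag{3}$$
with a constant $c'>0$.

Write $(\gamma+1)/\gamma=p/q$ with positive integers $p$ and $q$. Then $\delta_N^q\sim\theta\,\varepsilon(N)^p$ for some $\theta>0$. Choose integers $r$, $J$ and $M$ with
$$r>\gamma(\Delta+1),\qquad J=\max(p,q,r+1,2\Delta),\qquad \gamma(M+1)>(\gamma+1)J.$$
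Then $M\ge J$ and $\varepsilon(N)^{M+1}=o(\delta_N^J)$. Choose an integer $K\ge(m+1)M$ such that $g$ is analytic near $K$ and $g^{(j)}(K)\ne0$ for $1\le j\le M$.

*Step 2: approximate polynomials.* Take an argument $\Omega$ attacked only by itself, with value $\omega$. Take leaves $L_0,\dots,L_m$ and $Z_1,\dots,Z_K$. Let $n_i$ be the number of new attackers of $L_i$, and put $\varepsilon_i=\varepsilon(n_i)$. Add an argument $X_i$ attacked only by $L_i$. Its value is $1-\varepsilon_i$.

For each $k\in\{0,\dots,M\}^{m+1}$, add an argument $G_k$. It is attacked by $k_i$ copies of $X_i$ for each $i$, and by $K-\sum_ik_i$ of the leaves $Z_j$. If no $Z_j$ is attacked, then in multi-index notation
$$v(G_k)=g\Big(K-\sum_ik_i\varepsilon_i\Big)=\sum_{|\alpha|\le M}(-1)^{|\alpha|}g^{(|\alpha|)}(K)\frac{k^\alpha\varepsilon^\alpha}{\alpha!}+O\big(\max_i\varepsilon_i^{M+1}\big).$$

The matrix $(k^\alpha)$, with $k,\alpha\in\{0,\dots,M\}^{m+1}$, is a tensor power of a Vandermonde matrix, so it is invertible over $\mathbb{Q}$. Let $H=\sum H_\alpha\varepsilon^\alpha$ be a homogeneous integer polynomial of degree $j$, with $1\le j\le M$. There are rationals $\lambda_k$ with $\sum_k\lambda_kk^\alpha=\alpha!\,H_\alpha$ for all these $\alpha$. Hence
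$$\sum_k\lambda_kv(G_k)=(-1)^jg^{(j)}(K)\,H+O\big(\max_i\varepsilon_i^{M+1}\big).$$

We may multiply this by any rational. So, for every positive real multiple $H$ of such a polynomial, there is a rational combination $[H]$ of the $v(G_k)$ with
$$[H]=\kappa_HH+O\big(\max_i\varepsilon_i^{M+1}\big),\qquad 0.99<\kappa_H<1.01,\tag{4}$$
where $\kappa_H$ is a constant.

*Step 3: the tests.* Put $N=n_0$. For $i\ge1$, put
$$a_i=n_i-N,\qquad d_i=\varepsilon_0-\varepsilon_i=v(X_i)-v(X_0).$$
Let $\tilde F=d_1^\Delta F(d_2/d_1,\dots,d_m/d_1)$, which is a homogeneous integer polynomial in the $\varepsilon_i$. With an integer $R$ fixed in Step 4, the tests are:

- **(T0)** $g(v(Z_j))\le\omega$ for each $j$, and $g(g(R\omega))\le v(X_0)$;
- **(T1)** $d_1\le2d_i$ for $1\le i\le m$;
- **(T2)** $[\tfrac12\theta\varepsilon_0^p]\le[d_1^q]\le[\tfrac32\theta\varepsilon_0^p]$;
- **(T3)** $[\varepsilon_0d_i^r]\le[d_1^r]$ for $2\le i\le m$;
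- **(T4)** $[2\tilde F^2]\le[d_1^{2\Delta}]$;
- **(T5)** $(2e-1)d_1\le2d_2\le(2e+1)d_1$.

The quantities in (T0) are values of non-leaves. For $g(v(Z_j))$, add an argument attacked only by $Z_j$. For $g(g(R\omega))$, add an argument whose only attacker is attacked by $R$ copies of $\Omega$.

*Step 4: proof of (i).* We have $g(1)<\omega<g(g(1))$. So (T0) says that no $Z_j$ is attacked and that $N\ge R\omega$. By (T1), all $d_i$ are non-negative, so $a_i\ge0$ and $\max_i\varepsilon_i=\varepsilon(N)$. All the error terms from (4) are therefore $o(\delta_N^J)$.

The following deductions hold once $N$ exceeds a threshold that depends neither on $e$ nor on the $a_i$. We fix $R$ so that $R\omega$ exceeds this threshold.

- By (T2), $0.4<(d_1/\delta_N)^q<1.6$. This excludes $a_1=0$. It also excludes $a_1\ge2$, which by (3) and monotonicity gives $d_1/\delta_N\ge2-o(1)$. So $a_1=1$ and $d_1=\delta_N$. By (T1), every $a_i$ is at least 1.
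- By (T3), $(d_i/\delta_N)^r\le2/\varepsilon(N)=O(N^\gamma)$. By (3) and monotonicity, $\min(a_i,N)=O(N^{\gamma/r})$. Since $\gamma/r<1$, we get $a_i=O(N^{\gamma/r})$.
- By (3) and the choice of $r$, we now have $d_i/\delta_N-a_i=o(1)$ and
$$F(d_2/\delta_N,\dots,d_m/\delta_N)-F(a_2,\dots,a_m)=O\big(N^{\gamma(\Delta+1)/r-1}\big)=o(1).$$
- By (T4), $F(d_2/\delta_N,\dots,d_m/\delta_N)^2<0.6$. So the integer $F(a_2,\dots,a_m)$ is zero.
- By (T5), $|d_2/\delta_N-e|\le1/2$. Since $|d_2/\delta_N-a_2|<1/2$, we have $a_2=e$.

Hence $e\in\mathcal{S}$.

*Step 5: proof of (ii).* Take a zero $(a_2,\dots,a_m)$ of $F$ in positive integers with $a_2=e$, and put $a_1=1$. Leave the $Z_j$ unattacked, and take $n_0=N$ and $n_i=N+a_i$. As $N\to\infty$, we have $d_i/\delta_N\to a_i$ and $\varepsilon_0\to0$.

Tests (T0), (T1) and (T5) then hold strictly for large $N$. After division by $\delta_N^q$, the three terms of (T2) tend to limits within one per cent of $\frac12$, $1$ and $\frac32$. After division by $\delta_N^r$ and $\delta_N^{2\Delta}$ respectively, the left sides of (T3) and (T4) tend to 0 and the right sides tend to positive limits. So all the tests hold strictly for large $N$.

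Only (T5) depends on $e$. The rest of the system and of the tests is one fixed finite object, so the reduction is computable, whatever the real coefficients defining $g$. □

**Proof (of Lemma 2)** Write $\sigma+1$ for the list $\sigma$ with each entry increased by one. Then $v_p(T)=v_i(B)+1$ and $v_i(T)=v_p(B)+1$. The values of $B$ and $T$ differ, since their shortest branches have different lengths.

If $P_B(1)\ne I_B(1)$, the first clause of Definition 2 gives $B\succ T$ iff $P_B(1)>I_B(1)$.

Otherwise the four lists have the same non-zero size, and $B\succ T$ iff
$$v_p(B)\le_{lex}v_i(B)+1\quad\text{and}\quad v_i(B)\ge_{lex}v_p(B)+1.$$
The second condition implies the first, by comparison of the first entries.

Of two distinct sorted lists of equal size, the lexicographically larger has fewer occurrences of the least number whose multiplicities differ. The multiplicities of $2j+1$ in $v_i(B)$ and in $v_p(B)+1$ are the coefficients of $y^j$ in $I_B$ and in $P_B$. So the second condition says that $P_B-I_B$ is zero or has a positive lowest coefficient. □

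**Proof (of Theorem 5)** Take leaves $L_0,\dots,L_m$ and an unattacked cycle of length two. Let $\Omega$ be an argument of this cycle, so that $b_\Omega=(y+x)/(1-y)$. Write $b_j=P_j+xI_j$ for the series of $L_j$ after an acyclic continuation. It is either 1 or a non-zero element of $x\mathbb{N}[x]$, and all these series are obtained by attaching disjoint chains.

*Step 1: tests.* Consider a non-zero combination of $b_0,\dots,b_m,b_\Omega$ with coefficients in $x^2\mathbb{N}[x]$. We can add an argument $B$ having this series: for each term $x^kb_X$, add a path of length $k$ from $X$ to $B$ through new arguments. Then add an argument $T$ attacked only by $B$.

We call this a *test*, and say that it is *passed* if $T$ is not well-defended. Let $E$ be the set of the arguments $T$ of all the tests below. Then $E$ is unsafe iff some continuation passes every test. We apply Lemma 2 to three kinds of test.

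- For each $j$, take the test $(x^2+x^3)b_j$. Here $P_B(1)=I_B(1)$ and $P_B-I_B=y(y-1)I_j$. It is passed iff $I_j=0$. We assume from now on that these tests are passed.
- Take the test $x^2(b_0+b_\Omega)$. Both sizes are infinite, and $P_B-I_B=y(P_0-1)$. If $L_0$ is attacked, the lowest coefficient is $-1$. So the test is passed iff $P_0=1$.
- Let $f=\sum_j c_j(y)P_j$, with $c_j\in\mathbb{Z}[y]$ not all zero. Write $c_j=c_j^+-c_j^-$ with $c_j^\pm\in\mathbb{N}[y]$. The test $\sum_j(x^2c_j^++x^3c_j^-)b_j$ has finite sizes and $P_B-I_B=yf$. This test and the corresponding test for $-f$ are both passed iff $f=0$.

We can thus impose any finite system of linear equations over $\mathbb{Z}[y]$, with constant terms supplied by $P_0=1$. Each unknown $P_1,\dots,P_m$ ranges over 1 and the non-zero elements of $y\mathbb{N}[y]$.

*Step 2: divisibility.* For an affine expression $f$ in the unknowns, the condition $(y-1)^k\mid f$ is expressed by
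$$yf=(y-1)^k(P-P')$$
with two new unknowns $P$ and $P'$. Indeed, $y$ is coprime to $y-1$, and every element of $y\mathbb{Z}[y]$ is a difference of two non-zero elements of $y\mathbb{N}[y]$.

*Step 3: arithmetic.* Take a system of equations $a=1$, $a+b=c$ and $ab=d$ over $\mathbb{N}$. For each equation $ab=d$, add a new variable $c$ and the equation $a+b=c$.

For each variable $a$, take an unknown $z_a$ and impose $(y-1)\mid z_a-1$. The coefficients of $z_a$ then sum to 1, so $z_a$ is a power of $y$. We take its exponent as the value of $a$. All values in $\mathbb{N}$ are possible, and
$$z_a\equiv1+a(y-1)+\tbinom a2(y-1)^2\pmod{(y-1)^3}.$$
Since $\binom{a+b}2-\binom a2-\binom b2=ab$, it follows that:

- $a=1$ iff $z_a=y$;
- $a+b=c$ iff $(y-1)^2$ divides $z_c-z_a-z_b+1$;
- when $c=a+b$, we have $ab=d$ iff $(y-1)^3$ divides $z_c-z_a-z_b+1-(y-1)(z_d-1)$.

So $E$ is unsafe iff the system has a solution in $\mathbb{N}$, and hardness follows from F1.

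Conversely, in a nearly acyclic system with $n$ arguments, the coefficients of each series $b_A$ are constant beyond degree $n$. Comparisons are therefore computable, and the unsafe instances can be enumerated. □

**Proof (of Property 2)**

1. A leaf with $k$ attackers, each attacked by $n$ new leaves, has value $g(k\,g(n))$. These values are dense in $(0,1]$, because $g(n)\to0$. By Property 1, the vectors of leaf values for which no member of $E$ is well-defended form a relatively open set. So $E$ is unsafe iff this set is non-empty, which is decidable by F2. For $Cat$, the same argument covers all systems and free continuations.

2. Fix the set of attacked leaves. A leaf with $n_j\ge1$ new attackers has series $n_jx$. For each initial argument $A$, the coefficients of $b_A$ are affine functions of the $n_j$. Beyond degree $|\mathcal{A}|$, they all equal one constant that does not depend on the $n_j$. Each comparison is thus a Boolean combination of linear inequalities in the $n_j$, and both questions are sentences of Presburger arithmetic.

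3. Every value is one of the $\alpha_n=g^n(V_{\mathrm{Max}})$. An acyclic continuation can give any $\alpha_n$ to a leaf, and a flat one can give $\alpha_0$ or $\alpha_1$. If two of the $\alpha_n$ coincide, there are finitely many values and a finite search suffices. Otherwise, monotonicity of $g$ gives
$$\alpha_1<\alpha_3<\dots<\alpha_4<\alpha_2<\alpha_0.$$
This order on the indices is definable in Presburger arithmetic, and $g$ acts as the successor. Both questions are again Presburger sentences.

4. A leaf with $n$ new attackers has value $g(2^n-1)$. Both questions are first-order sentences about the real field with a predicate for the integer powers of 2. That theory is decidable (van den Dries, 1985). □
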